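# A Short Proof That Cordial Learning Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Cordial learning trains agents with correlated data by letting them exchange embedded outputs. Shitrit and Bistritz (2026) proved that, in a linear model, every agent's loss converges to its global minimum with probability 1, although the total loss is nonconvex. We give a short proof of their theorem that uses no outside result except the convergence of nonnegative supermartingales. The main step is to use the convexity of each agent's loss at the current embeddings rather than at their limits. This replaces the perturbation analysis of the original proof by a one-line inequality. It also strengthens the theorem: two time scales are not needed, and all layers may share one step size.

**Keywords:** Cordial Learning, Distributed Training, Stochastic Approximation, Learning in Games

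## 1. Introduction

Devices that observe the same environment can improve each other's predictions, since the label of one device may depend on the inputs of all of them. Cordial learning (CL), introduced by Shitrit and Bistritz (2026), exploits this without sharing raw data. Each agent trains an embedding layer, whose output it broadcasts, and coordination layers, which process the outputs it receives.

These layers are trained together, so the coordination layers solve a least-squares problem whose features keep changing. The limiting problem may be singular, and no constraint keeps the iterates bounded. The original convergence proof compares the dynamics with gradient descent on the limiting problem, and bounds the resulting cross terms one by one.

Our goal is a proof in which these terms never arise. It differs from the original in three places.

**The drift.** We compare the current coordination layers with the optimal ones on the *current* features. The cost of this comparison is the excess loss of the optimal layers on these features. That cost is quadratic in the embedding error and does not involve the current coordination layers. The original cross terms are of first order in the embedding error, and the two-time-scale condition is used to sum them.

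**The limit.** The original proof applies a convergence theorem at every point of a countable dense set of solutions, and then extracts subsequences. We show directly that the prediction error is an almost supermartingale.

**The noise.** We bound both stochastic gradients using one square-integrable random variable, instead of expanding their second moments.

We add no assumption. In particular, the embeddings and the joint covariance of the inputs may be rank deficient.

## 2. Previous Work

The model, the algorithm and the theorem are due to Shitrit and Bistritz (2026, Theorem 2). Their proof, the only one we know of, consists of their Lemmas 3 and 4 and Appendices A and C. We keep their observation that the expected embedding gradient does not depend on the other layers. We also keep the resulting argument that the embeddings converge, which is our Step 1. Everything we use from their analysis is proved again here.

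Jiang and Shanbhag (2016) study stochastic optimization with a parameter that is learned in parallel. Their almost sure result for merely convex objectives assumes a bounded feasible set, bounded noise variance and separated time scales. Chen et al. (2024) analyze a related two-stage regression, assuming a positive definite limiting problem and bounded first-stage iterates. Neither result covers CL.

Our tools are classical. Comparing with a fixed predictor on a changing convex loss is the basic step of regret analysis for online gradient descent (Cesa-Bianchi et al., 1993; Zinkevich, 2003). Bottou (1998) upgrades a weighted summability bound to convergence by a second martingale argument, and Step 3 follows that pattern. Lemma 5 is a form of the theorem of Robbins and Siegmund (1971), proved by the usual normalization. The closing paragraph on the parameters is a finite-dimensional quasi-Fejér argument (see Combettes and Pesquet, 2015).

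## 3. Problem Formulation

There are $N$ agents. Agent $i$ has an input $X_i\in\mathbb R^d$ and a label
$$
Y_i=A_iX_i+\sum_{j\ne i}B^i_jX_j+\nu_i\in\mathbb R^m. \tag{1}
$$
The inputs may be dependent across agents. They satisfy $\mathbb E\{X_i\}=0$, $\mathbb E\{X_iX_i^T\}=I$ and $\mathbb E\|X_i\|^4<\infty$. The noise $\nu_i$ is independent of $(X_1,\dots,X_N)$, with mean zero and $\mathbb E\|\nu_i\|^2=\sigma^2$. All norms and inner products are Frobenius.

**Assumption 1.** Let $A_i^*=A_i+\sum_{j\ne i}B^i_j\operatorname{Cov}(X_j,X_i)$. For every $i\neq j$, some matrix $\Lambda_j^{i*}$ satisfies $\Lambda_j^{i*}A_j^*=B^i_j$.

Agent $i$ holds an embedding layer $M_i\in\mathbb R^{m\times d}$ and coordination layers $\Lambda^i_j\in\mathbb R^{m\times m}$ for $j\ne i$. With $Z^i_j=X_j-\operatorname{Cov}(X_j,X_i)X_i$, its loss is
$$
L_i(\boldsymbol M,\boldsymbol\Lambda)=\mathbb E\Big\|Y_i-M_iX_i-\sum_{j\ne i}\Lambda^i_jM_jZ^i_j\Big\|^2. \tag{2}
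$$

### 3.1 The Loss in Block Form

Fix an agent $i$. The following notation suppresses the dependence on $i$, and all blocks are indexed by $j\ne i$.

- The vectors $X_{-i}$ and $Z$ stack the $X_j$ and the $Z^i_j$. Thus $Z=X_{-i}-RX_i$, where $R=\mathbb E\{X_{-i}X_i^T\}$.
- The block rows $\Lambda$ and $\Lambda_*$ consist of the $\Lambda^i_j$ and the $\Lambda^{i*}_j$.
- The block diagonal matrices $D$ and $D_*$ consist of the $M_j$ and the $A_j^*$.

Substituting $X_{-i}=Z+RX_i$ in (1) and using Assumption 1 gives $Y_i=A_i^*X_i+\Lambda_*D_*Z+\nu_i$. Hence
$$
M_iX_i+\Lambda DZ-Y_i=(M_i-A_i^*)X_i+(\Lambda D-\Lambda_*D_*)Z-\nu_i. \tag{3}
$$
Let $C=\mathbb E\{ZZ^T\}$, which may be singular, and define
$$
P=DC^{1/2},\qquad P_*=D_*C^{1/2},\qquad r=\Lambda P-\Lambda_*P_*,\qquad \delta=\sum_{j=1}^N\|M_j-A_j^*\|^2 .
$$
Since $X_i$, $Z$ and $\nu_i$ are centered and pairwise uncorrelated, (3) yields
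$$
L_i=\sigma^2+\|M_i-A_i^*\|^2+\|r\|^2. \tag{4}
$$
The global minimum of $L_i$ is therefore $\sigma^2$, and it suffices to show that $\delta$ and $r$ tend to zero.

Throughout, $K$ is a finite constant that may change from line to line. It depends only on the model and on the choice of $\Lambda_*$. For example,
$$
\|P-P_*\|^2\le K\delta. \tag{5}
$$

## 4. Cordial Learning Algorithm and Performance

In block form, the algorithm of Shitrit and Bistritz (2026) is as follows. The map $\Pi_t$ projects each block of $\Lambda$ onto the ball of radius $\rho(t)$ around zero.

> **Algorithm 1: Cordial Learning**
>
> Initialize all layers independently of the samples. For $t=0,1,\dots$:
>
> 1. **Sampling.** Draw two batches $B_t^0,B_t^1$, common to all agents, each of $B\ge2$ samples.
>
> 2. **Local variables.** For each agent $i$ and each $l\in B_t^0$, let
> $$\tilde R_0^l=\frac1{B-1}\sum_{k\in B_t^0\setminus\{l\}}X_{-i}^k(X_i^k)^T,\qquad \tilde R_1^l=\frac1B\sum_{k\in B_t^1}X_{-i}^k(X_i^k)^T,$$
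> and let $\tilde Z_a^l=X_{-i}^l-\tilde R_a^lX_i^l$ for $a=0,1$.
>
> 3. **Gradients.** At the current parameters, agent $i$ computes
> $$g_{M_i}=\frac2B\sum_{l\in B_t^0}\big(M_iX_i^l+\Pi_t[\Lambda]D\tilde Z_0^l-Y_i^l\big)(X_i^l)^T,$$
> $$g_{\Lambda}=\frac2B\sum_{l\in B_t^0}\big(M_iX_i^l+\Lambda D\tilde Z_0^l-Y_i^l\big)(D\tilde Z_1^l)^T.$$
>
> 4. **Updates.** All agents simultaneously set $M_i\leftarrow M_i-\varepsilon(t)g_{M_i}$ and $\Lambda\leftarrow\Lambda-\eta(t)g_\Lambda$.

Agent $i$ needs only the products $D\tilde Z_a^l$, which it can form from its own inputs and the received outputs $M_jX_j^k$. Summing over the batch instead of averaging multiplies both step sizes by $B$, which does not affect the conditions below.

**Theorem 2.** *Let Assumption 1 hold, and let all samples in Algorithm 1 be independent copies of $[X_n,Y_n]_{n=1}^N$. Suppose that the nonnegative sequences $\varepsilon(t),\eta(t),\rho(t)$ satisfy*
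$$
\sum_t\varepsilon(t)=\sum_t\eta(t)=\infty,\qquad \sum_t\varepsilon^2(t)\big(1+\rho^2(t)\big)<\infty,\qquad \eta(t)\le c\,\varepsilon(t)+\gamma(t) \tag{6}
$$
*for some constant $c>0$ and some summable sequence $\gamma(t)\ge0$. Then, with probability 1, $L_i(\boldsymbol M(t),\boldsymbol\Lambda(t))$ converges to its global minimum $\sigma^2$ for every $i$. Moreover, with probability 1, the parameters converge to a common minimizer of all the losses.*

This contains the original theorem. Besides the two divergent sums, that theorem assumes
$$
\rho(t)\to\infty,\qquad \sum_t\varepsilon^2(t)\rho^2(t)<\infty,\qquad \sum_t\frac{\eta^2(t)}{\varepsilon(t)}<\infty .
$$
The first two conditions give the middle condition of (6). The third gives the last one, because $\eta\le\varepsilon+\eta^2/\varepsilon$. Conditions (6) also allow $\varepsilon(t)=\eta(t)=1/(t+1)$ with a constant radius, which the original conditions exclude.

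## 5. Convergence Analysis

We condition on the initialization and treat it as deterministic. Let $\mathcal F_t$ be generated by the samples drawn before iteration $t$, and write $\mathbb E_t=\mathbb E\{\cdot\mid\mathcal F_t\}$. Thus $\mathbb E_t$ averages over the two fresh batches with the parameters held fixed. A subscript $t$ on $\Lambda,P,r,\delta$ denotes the value at iteration $t$.

The first lemma contains everything we need about sampling. The updates are unbiased for the gradients of (4), and crude bounds on their second moments suffice. The proof is in Appendix A.

**Lemma 3.** *For every agent $i$ and every iteration $t$,*
$$
\mathbb E_tg_{M_i}=2\big(M_i(t)-A_i^*\big),\qquad \mathbb E_t\|g_{M_i}\|^2\le K\big(1+\rho^2(t)\big)(1+\delta_t),
$$
$$
\mathbb E_tg_\Lambda=2r_tP_t^T,\qquad \mathbb E_t\|g_\Lambda\|^2\le K\big(1+\|\Lambda_t\|^2\big)(1+\delta_t)^2 .
$$

The next lemma is the main simplification. It says that the expected coordination step makes progress towards $\Lambda_*$, up to an error that does not depend on $\Lambda$.

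**Lemma 4.** *For all values of the parameters, $\ \langle\Lambda-\Lambda_*,\,2rP^T\rangle\ge\|r\|^2-K\delta$.*

**Proof.** Let $e=\Lambda_*(P-P_*)$. Then $(\Lambda-\Lambda_*)P=r-e$, and $\|e\|^2\le K\delta$ by (5). Therefore
$$
\langle\Lambda-\Lambda_*,2rP^T\rangle=2\langle r-e,r\rangle=\|r\|^2+\|r-e\|^2-\|e\|^2\ge\|r\|^2-K\delta. \qquad\blacksquare
$$

The last lemma turns one-step inequalities into convergence. We derive it from Doob's theorem that a nonnegative supermartingale has a finite limit with probability 1 (Durrett, 2019, Theorem 4.2.12).

**Lemma 5 (Robbins–Siegmund).** *Let $z_t,\beta_t,\zeta_t$ be finite, nonnegative and $\mathcal F_t$-measurable, with $z_0$ deterministic. Suppose that, with probability 1, $\sum_t\beta_t<\infty$ and*
$$
\mathbb E_tz_{t+1}\le z_t-\zeta_t+\beta_t(1+z_t)\quad\text{for all }t.
$$
*Then, with probability 1, $z_t$ has a finite limit and $\sum_t\zeta_t<\infty$.*

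**Proof.** Let $\pi_t=\prod_{s<t}(1+\beta_s)$, which increases to a finite limit. Since $\pi_{t+1}$ is $\mathcal F_t$-measurable, the hypothesis says that
$$
S_t=\frac{1+z_t}{\pi_t}+\sum_{s<t}\frac{\zeta_s}{\pi_{s+1}}
$$
satisfies $\mathbb E_tS_{t+1}\le S_t$. As $S_0$ is constant, $S_t$ is an integrable nonnegative supermartingale, so it converges. Its second term is nondecreasing and at most $S_t$, so both terms converge. Both claims follow because $\pi_t$ has a finite limit. $\blacksquare$

Appendix B proves Theorem 2 by applying Lemma 5 in turn to the embedding error $\delta_t$, the distance $\|\Lambda_t-\Lambda_*\|^2$ and the prediction error $\|(\Lambda_t-\Lambda_*)P_*\|^2$.

## 6. Conclusions

Linear cordial learning converges for two reasons. In expectation, each embedding is trained independently of all other layers. The coordination layers then run online gradient descent against a comparator whose weighted excess loss is summable. Neither fact requires a separation of time scales. Our proof still uses the projection and an upper bound on $\eta(t)$ in terms of $\varepsilon(t)$, and we leave open whether either can be removed.

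## Appendix A. Proof of Lemma 3

By linearity and the convexity of $\|\cdot\|^2$, it suffices to treat the gradients of a single sample $l$, whose index we drop. Given $\mathcal F_t$, the parameters are constants. The sample $l$, the estimate $\tilde R_0$ and the estimate $\tilde R_1$ are mutually independent, since they use disjoint sets of samples.

**Second moments.** Let $X$ stack all $N$ inputs of the sample, and define
$$
W=(1+\|\tilde R_0\|)\cdot(1+\|\tilde R_1\|)\cdot\big(\|X\|^2+\|X\|\|Y_i\|\big).
$$
The three factors are independent. The first two are square integrable because $\mathbb E\|\tilde R_a\|^2\le\mathbb E\|X\|^4$. So is the third, by (1) and $\mathbb E\{\|X\|^2\|\nu_i\|^2\}=\sigma^2\,\mathbb E\|X\|^2$. Hence $\mathbb E_tW^2\le K$.

Let $\mu=(\sum_j\|M_j\|^2)^{1/2}$. Since $\|\tilde Z_a\|\le(1+\|\tilde R_a\|)\|X\|$ and $\|\Pi_t[\Lambda]\|\le\sqrt N\rho(t)$,
$$
\|g_{M_i}\|\le2\big(1+\sqrt N\rho(t)\big)(1+\mu)W,\qquad \|g_\Lambda\|\le2(1+\|\Lambda\|)(1+\mu)^2W .
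$$
Squaring and using $(1+\mu)^2\le K(1+\delta)$ gives both bounds.

**Means.** Each gradient is affine in $\tilde R_0$ and, separately, in $\tilde R_1$. Both estimates have mean $R$. By independence, we may replace them by $R$ inside the expectation, which replaces $\tilde Z_0$ and $\tilde Z_1$ by $Z$.

Multiplying (3) by $2(DZ)^T$ and taking expectations now gives
$$
\mathbb E_tg_\Lambda=2(\Lambda D-\Lambda_*D_*)CD^T=2rP^T .
$$
Likewise, multiplying (3) by $2X_i^T$, with $\Pi_t[\Lambda]$ in place of $\Lambda$, gives $\mathbb E_tg_{M_i}=2(M_i-A_i^*)$. $\blacksquare$

## Appendix B. Proof of Theorem 2

All statements about limits and sums hold with probability 1. By (6), $\sum_t\eta^2(t)<\infty$. Each step starts from the identity
$$
\mathbb E_t\|x-ag\|^2=\|x\|^2-2a\langle x,\mathbb E_tg\rangle+a^2\,\mathbb E_t\|g\|^2
$$
for an $\mathcal F_t$-measurable $x$ and a step size $a$.

**Step 1: The embeddings converge.** By Lemma 3, summed over the agents,
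$$
\mathbb E_t\delta_{t+1}\le\delta_t-4\varepsilon(t)\delta_t+K\varepsilon^2(t)\big(1+\rho^2(t)\big)(1+\delta_t).
$$
By Lemma 5, $\delta_t$ converges and $\sum_t\varepsilon(t)\delta_t<\infty$. Since $\sum_t\varepsilon(t)=\infty$ and $\eta(t)\le c\,\varepsilon(t)+\gamma(t)$, it follows that
$$
\delta_t\to0,\qquad\sum_t\eta(t)\delta_t<\infty. \tag{7}
$$

**Step 2: The coordination layers stay bounded.** Fix an agent $i$ and let $U_t=\Lambda_t-\Lambda_*$. Lemmas 3 and 4, together with $1+\|\Lambda_t\|^2\le K(1+\|U_t\|^2)$, give
$$
\mathbb E_t\|U_{t+1}\|^2\le\|U_t\|^2-2\eta(t)\|r_t\|^2+K\big[\eta(t)\delta_t+\eta^2(t)(1+\delta_t)^2\big]\big(1+\|U_t\|^2\big).
$$
The term in square brackets is summable by (7). By Lemma 5,
$$
\|U_t\|\text{ converges},\qquad\sum_t\eta(t)\|r_t\|^2<\infty. \tag{8}
$$

**Step 3: The loss converges.** Let $v_t=U_tP_*$, so that $r_t-v_t=\Lambda_t(P_t-P_*)$. Since $\Lambda_t$ is bounded, (5), (7) and (8) imply
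$$
r_t-v_t\to0,\qquad\sum_t\eta(t)\|v_t\|^2<\infty. \tag{9}
$$
We have $v_{t+1}=v_t-\eta(t)g_\Lambda P_*$ and $\mathbb E_tg_\Lambda=2r_tP_t^T$. By Cauchy–Schwarz, $\mathbb E_t\|v_{t+1}\|^2\le\|v_t\|^2+\beta_t$, where
$$
\beta_t=2\eta(t)\|P_t\|\|P_*\|\big(\|v_t\|^2+\|r_t\|^2\big)+\eta^2(t)\|P_*\|^2\,\mathbb E_t\|g_\Lambda\|^2 .
$$
The sequences $\delta_t$ and $\Lambda_t$ are bounded, so $\|P_t\|$ and $\mathbb E_t\|g_\Lambda\|^2$ are bounded by (5) and Lemma 3. Hence $\sum_t\beta_t<\infty$ by (8) and (9).

Lemma 5, with $\zeta_t=0$, shows that $\|v_t\|^2$ converges. Its limit is zero by (9), since $\sum_t\eta(t)=\infty$. Thus $r_t\to0$, and (4) and (7) give
$$
L_i(\boldsymbol M(t),\boldsymbol\Lambda(t))\to\sigma^2 .
$$
This proves the first claim, which contains the theorem of Shitrit and Bistritz (2026).

**The parameters.** By (7), $M_i(t)\to A_i^*$. Let $H$ be a fixed matrix in the kernel of the linear map $U\mapsto UP_*$. Replacing $\Lambda_*$ by $\Lambda_*+H$ leaves $r$ unchanged, so Lemma 4 and Step 2 also show that $\|U_t-H\|$ converges. Hence
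$$
2\langle U_t,H\rangle=\|U_t\|^2+\|H\|^2-\|U_t-H\|^2
$$
converges. Letting $H$ run over a basis of the kernel shows that the component of $U_t$ in the kernel converges. The orthogonal component tends to zero, because $U_tP_*\to0$ and the map is injective on the orthogonal complement of its kernel. So $\Lambda_t$ converges for every agent. By continuity, the limiting parameters minimize every $L_i$. $\blacksquare$

## References

L. Bottou. Online algorithms and stochastic approximations. In D. Saad, editor, *Online Learning and Neural Networks*. Cambridge University Press, 1998.

N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for a generalization of the Widrow-Hoff rule. In *Conference on Computational Learning Theory*, pages 429–438, 1993.

X. Chen, A. Roy, Y. Hu, and K. Balasubramanian. Stochastic optimization algorithms for instrumental variable regression with streaming data. arXiv:2405.19463, 2024.

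P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25(2):1221–1248, 2015.

R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

H. Jiang and U. V. Shanbhag. On the solution of stochastic optimization and variational problems in imperfect information regimes. *SIAM Journal on Optimization*, 26(4):2394–2429, 2016. arXiv:1402.1457.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

S. Shitrit and I. Bistritz. Cordial learning: Distributed training with correlated data. arXiv:2610.03330, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, pages 928–936, 2003.
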